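# On the exponential iterative method at solutions with zero components

Claude

*Autonomous unpublished manuscript*

**Summary**

The exponential method for nonsmooth equations multiplies each component $x_i$ by $\exp(h_i/x_i)$, where $h$ is the generalized Newton step. We ask when it can find a BD-regular solution of a semismooth equation if some components of that solution vanish. With one zero component, it converges linearly, with ratio $1/e$, from a set of starting points that has density one at the solution. With two or more, the same holds if the modulus of semismoothness satisfies Dini's condition. We verify this condition for all locally Lipschitz functions definable in an o-minimal structure. For every concave modulus that violates it, we construct a $C^1$ equation on which the method is unbounded from every starting point, and a semismooth equation on which it never has the solution even as a cluster point. For equations that are $C^2$ on a closed orthant, we also give an exact stability criterion.

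**KEYWORDS**

B-differential, Dini condition, exponential method, o-minimal structure, semismoothness, zero components

## 1 | INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let $x^*$ solve the system

$$F(x)=0. \tag{1}$$

Extending a scalar formula of Chen and Li,[1] Śmietański[2] proposed the method

$$V_kh^{(k)}=-F(x^{(k)}),\qquad x_i^{(k+1)}=x_i^{(k)}\exp\Big\{\frac{h_i^{(k)}}{x_i^{(k)}}\Big\},\quad i=1,\dots,n, \tag{2}$$

where $V_k$ belongs to the B-differential of $F$ at $x^{(k)}$. An inexact version with backtracking appeared later.[3] Formula (2) is the generalized Newton method[4,5] in the variables $\ln|x_i|$. Such variables are used, for example, to keep chemical concentrations positive.[6] Burachik et al.[7] proved quadratic convergence of the smooth Newton method under a general change of variables. Their change must be regular at the solution, which excludes the logarithm when some $x_i^*$ is zero.

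Theorem 1 of Śmietański[2] asserts local superlinear convergence of (2) whenever $F$ is semismooth and BD-regular at $x^*$. Its proof expands the exponential at zero, so it needs $h_i^{(k)}/x_i^{(k)}\to0$. This is true when no component of $x^*$ vanishes. It is false for $F(x)=x$, where (2) reads $x^{(k+1)}=x^{(k)}/e$. Yet zero components are typical of complementarity problems, and they occur in the second test equation of that paper. It is therefore natural to ask whether (2) is merely slower at such solutions, or whether it can miss them altogether.

In this paper, we show that the answer depends on the number $m$ of zero components and on the modulus of semismoothness $\omega$ at the BD-regular solution.

- If $m=1$, or if $m\ge2$ and $\int_0^1\omega(t)\,dt/t<\infty$, the method converges with ratio $1/e$ from a set of density one at $x^*$ (Theorem 1). The integral condition holds for every definable locally Lipschitz function (Theorem 2).
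- If $m\ge2$, $\omega$ is concave and the integral diverges, the set of successful starting points can be **empty**. This happens for functions that are arbitrarily close to $x-x^*$ in the Lipschitz norm and on which Newton's method converges globally (Theorem 3).
- Even for smooth functions, density one cannot in general be improved to a full neighborhood with stable behavior. Theorem 4 says exactly when this is possible for functions that are $C^2$ on a closed orthant.

The form of Theorem 1 follows Griewank's[8] results on linear convergence of Newton's method from starlike domains of density one. There the solution is singular. Here it is regular, and the singularity belongs to the method. The limit $h_i/x_i\to-1$ behind the ratio $1/e$ is familiar from the Tapia indicator in interior-point methods.[9]

Section 2 fixes the notation and lists the known facts that we use. Section 3 contains the theorems and their proofs. In Section 4, we show that on the test equation mentioned above, points arbitrarily close to a solution are carried to a limit that is not a solution.

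## 2 | PRELIMINARIES

We use the maximum norm and its induced matrix norm. The closed ball with center $x$ and radius $r$ is $N(x,r)$, and $JF$ is the Jacobian matrix. The B-differential $\partial_BF(x)$ consists of all limits of $JF(y)$ as $y\to x$ through points of differentiability. The function $F$ is BD-regular at $x$ if no matrix in $\partial_BF(x)$ is singular.

**Lemma 1** (Qi,[4] Lemma 2.6). *If $F$ is BD-regular at $x^*$, then the matrices $V\in\partial_BF(x)$, for $x$ near $x^*$, are nonsingular and have uniformly bounded inverses.*

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$. It is a *Dini modulus* if $\int_0^1\omega(t)\,dt/t<\infty$. For a concave modulus, $\omega(t)/t$ is nonincreasing.

**Assumption A($\omega$).** The function $F$ is locally Lipschitz, $F(x^*)=0$, $F$ is BD-regular at $x^*$, and

$$\|F(x)-V(x-x^*)\|\le\omega(\|x-x^*\|)\,\|x-x^*\| \tag{3}$$

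for all $x$ near $x^*$ and all $V\in\partial_BF(x)$.

*Remark 1.* Semismoothness at $x^*$ is equivalent to directional differentiability at $x^*$ together with (3) for some modulus.[4,5] Strong semismoothness gives $\omega(t)=Ct$. Piecewise $C^1$ functions are semismooth, and piecewise $C^2$ functions are strongly semismooth.

The word *definable* refers to a fixed o-minimal structure over the real field.[10] Examples are the semialgebraic functions and all functions built from them and from $\exp$ and $\ln$. We need three facts.

- A definable family of nonempty sets has a definable selection.[10]
- A definable real function on $(0,a)$ is $C^1$ and monotone on some interval $(0,t_0)$.[10]
- A definable locally Lipschitz map is semismooth at every point (Bolte et al.[11]).

Throughout, $Z=\{i:x_i^*=0\}$ and $m=|Z|$. A point is *admissible* if it has no zero component. Only such points can start (2). A *trajectory* is a sequence generated by (2) from an admissible point, with any choice of the matrices $V_k$. It stays in one open orthant.

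## 3 | CONVERGENCE AND DIVERGENCE OF THE EXPONENTIAL METHOD

We write $x^+$ for the result of one step of (2) from $x$ with the matrix $V$. The error of the corresponding Newton iterate is

$$R=x+h-x^*=V^{-1}\big(V(x-x^*)-F(x)\big).$$

For $i\in Z$ we have $h_i=R_i-x_i$, and therefore

$$x_i^+=x_i\exp\Big\{\frac{R_i}{x_i}-1\Big\},\qquad i\in Z. \tag{4}$$

**Lemma 2.** *Under A($\omega$), there are $C,r_0>0$ with the following property. Put $\theta(t)=C(\omega(t)+t)$. If $x$ is admissible and $t=\|x-x^*\|\le r_0$, then the step is well defined, and*

$$\|R\|\le\theta(t)\,t,\qquad |x_i^+-x_i^*|\le\theta(t)\,t\quad(i\notin Z).$$

*Proof.* Lemma 1 and (3) give $\|R\|=O(\omega(t)t)$, so $\|h\|=O(t)$. Take $r_0<|x_i^*|$ for all $i\notin Z$. For these $i$, the component $x_i$ is bounded away from zero. Hence $x_i^+=x_i+h_i+O(t^2)=x_i^*+R_i+O(t^2)$. □

*Remark 2.* For $m=0$, Lemma 2 is the superlinear convergence theorem of Śmietański.[2] For $x^*=0$, applying (4) to the largest component gives $\|x^+\|\ge e^{-1-\theta(\|x\|)}\|x\|$. Thus no trajectory converges superlinearly to the origin.

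**Theorem 1** (Convergence theorem). *Suppose that A($\omega$) holds, and that either $m=1$, or $m\ge2$ and $\omega$ is a Dini modulus. Then there is a positive function $\delta$, with $\delta(r)\to0$ as $r\to0$, such that for all small $r$ every trajectory starting in*

$$W_r=\{x\in N(x^*,r):\ |x_i|\ge\delta(r)\,r\ \text{ for all } i\in Z\}$$

*is well defined, converges to $x^*$, and satisfies*

$$\lim_{k\to\infty}\frac{\|x^{(k+1)}-x^*\|}{\|x^{(k)}-x^*\|}=\frac1e. \tag{5}$$

*The set $W_r$ fills at least the fraction $1-m\delta(r)$ of the volume of $N(x^*,r)$. If $\omega(t)=O(t^p)$ with $0<p\le1$, then $\delta(r)=O(r^p)$.*

*Proof.* Take $r$ so small that $2r\le r_0$ and $\theta(2r)\le1/4$.

First let $Z=\{1\}$, and put $\delta=4\theta$. Suppose that

$$t=\|x-x^*\|\le r,\qquad |x_1|\ge4\theta(t)\,t, \tag{6}$$

as is the case on $W_r$. By (4) and Lemma 2,

$$e^{-5/4}\le|x_1^+/x_1|\le e^{-3/4},\qquad |x_i^+-x_i^*|\le|x_1|/4\le|x_1^+|\quad(i\ne1).$$

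So $\|x^+-x^*\|=|x_1^+|\le e^{-3/4}t$, and $x^+$ again satisfies (6). The trajectory therefore converges. From the first step on, its error equals $|x_1^{(k)}|$, and $|R_1^{(k)}/x_1^{(k)}|\le\theta(|x_1^{(k)}|)\to0$. This gives (5).

Now let $\omega$ be a Dini modulus, and put

$$\delta(r)=8\sum_{k\ge0}\theta(2e^{-k}r)\le8\int_0^{2er}\frac{\theta(t)}t\,dt.$$

We show by induction that

$$\|x^{(k)}-x^*\|\le2e^{-k}r,\qquad |x_i^{(k)}|\ge\tfrac12e^{-k}\delta(r)\,r\quad(i\in Z). \tag{7}$$

This is true for $k=0$. If it holds up to $k$, then for $i\in Z$,

$$\sum_{l=0}^k\bigg|\frac{R_i^{(l)}}{x_i^{(l)}}\bigg|\le\frac4{\delta(r)}\sum_{l=0}^k\theta(2e^{-l}r)\le\frac12,
\qquad
e^{k+1}x_i^{(k+1)}=x_i^{(0)}\exp\sum_{l=0}^k\frac{R_i^{(l)}}{x_i^{(l)}}.$$

Since $e^{1/2}<2$, these components satisfy (7) at $k+1$. For $i\notin Z$, Lemma 2 gives

$$|x_i^{(k+1)}-x_i^*|\le2e^{-k}r\,\theta(2e^{-k}r)\le2e^{-k-1}r.$$

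This proves (7). The same formulas show that $e^k(x_i^{(k)}-x_i^*)$ has a nonzero limit for $i\in Z$ and tends to zero for $i\notin Z$. Hence (5) holds.

The last two assertions follow from the definitions of $W_r$ and $\delta$. □

Next we strengthen the theorem of Bolte et al.[11] by showing that the modulus of a definable function is integrable. The idea of integrating along a definable curve of extremal points comes from Kurdyka.[12]

**Theorem 2.** *Let $F$ be locally Lipschitz and definable near $x^*$, with $F(x^*)=0$. Then (3) holds with a Dini modulus. If $F$ is also BD-regular at $x^*$, Theorem 1 therefore applies for every $m\ge1$.*

*Proof.* To prove (3), we may translate $x^*$ to the origin. For small $t>0$, put

$$w(t)=\max\{\|Vx-F(x)\|/t:\ \|x\|=t,\ V\in\partial_BF(x)\}.$$

The maximum is attained by compactness, and $w$ is definable. Choose definable maximizers $x(t)$ and $V(t)$, and set

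$$P(t)=F(x(t))/t,\qquad Q(t)=x(t)/t.$$

On some interval $(0,t_0)$, the function $w$ and all entries of $x,V,P,Q$ are $C^1$ and monotone. Since $F$ is Lipschitz, $V$, $P$ and $Q$ are bounded. Hence $P'$ and $Q'$ are integrable on $(0,t_0)$.

Semismoothness at the point $x(t)$ gives

$$F(x(\tau))-F(x(t))=V(\tau)\big(x(\tau)-x(t)\big)+o(|\tau-t|).$$

Because $V$ is continuous, $\frac d{dt}F(x(t))=V(t)x'(t)$. It follows that

$$P'(t)-V(t)Q'(t)=\frac{V(t)x(t)-F(x(t))}{t^2}.$$

The norm of the right-hand side is $w(t)/t$, which is therefore integrable. As $w$ is monotone and nonnegative, it must tend to zero at $0$ and be nondecreasing. Take $\omega(t)=w(\min\{t,t_0/2\})$ for $t>0$. □

We turn to divergence. Fix a concave modulus $\omega$ that is not a Dini modulus. For a smooth function $\gamma$ on $\mathbb R$, consider

$$F(x)=\big(x_1+\varphi(x_2),\ x_2\big),\qquad \varphi(t)=t\,\gamma(\ln|t|),\quad\varphi(0)=0. \tag{8}$$

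Here $R=\big(x_2\gamma'(\ln|x_2|),\,0\big)$, so (4) becomes

$$x_1^+=x_1\exp\Big\{\frac{x_2}{x_1}\gamma'(\ln|x_2|)-1\Big\},\qquad x_2^+=\frac{x_2}e. \tag{9}$$

Thus a trajectory evaluates $\gamma'$ at points that are exactly one unit apart. If $\gamma$ oscillates with this period, it can stay small while the evaluated values all have the same sign. We use this to make $|x_1/x_2|$ extremely small, and then reverse the sign for one step.

**Lemma 3.** *For any $M,\rho>0$, there are $\rho'\in(0,\rho)$ and a $C^\infty$ function $\gamma_0$, supported in $[\ln\rho',\ln\rho]$, such that*

$$|\gamma_0(s)|,\ |\gamma_0'(s)|,\ |\gamma_0''(s)|\le\omega(e^s)/8 \tag{10}$$

*and the following holds whenever $\gamma=\gamma_0$ on $[\ln\rho',\ln\rho]$. Every finite sequence of admissible points that obeys (9), begins with $|x_2|\ge\rho$ and ends with $|x_2|<\rho'$ contains a point with $|x_1|>M$.*

*Proof.* Fix a $C^\infty$ function $\beta$ supported in $[-\frac12,\frac12]$ with $\beta'=1$ on $[-\frac14,\frac14]$. Let $B$ bound $|\beta|$, $|\beta'|$ and $|\beta''|$, and put $c_k=\omega(e^{-k-1})/(8B)$. The assumptions on $\omega$ give

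$$c_k>0,\qquad\sum_kc_k=\infty,\qquad c_{k+1}\ge c_k/e.$$

Along a sequence obeying (9), the sign $\sigma$ of $x_1/x_2$ is constant, and $s=\ln|x_2|$ drops by one at each step. So for some $\alpha\in\{0,\frac12\}$, the values of $s$ lie in consecutive intervals

$$I_k=[\alpha-k-\tfrac14,\ \alpha-k+\tfrac14].$$

We call $(\sigma,\alpha)$ a *type* of the sequence. The ratio $v=|x_1/x_2|$ obeys

$$v^+=v\exp\{\sigma\gamma'(s)/v\}. \tag{11}$$

We first treat one type. Given an integer $p\ge\max\{0,1-\ln\rho\}$, define

$$U_p=Me^{p+1},\qquad U_{k+1}=U_k\exp(-c_k/U_k),\qquad z_k=U_k/c_k.$$

If $z_k>\frac12$, then

$$U_{k+1}\le\frac{U_k}{1+c_k/U_k}=U_k-\frac{c_kz_k}{1+z_k}\le U_k-\frac{c_k}3.$$

Since $U_k>0$ and $\sum c_k=\infty$, some $z_k$ is at most $\frac12$. From then on,

$$z_{k+1}\le e\,z_ke^{-1/z_k}\le z_k/e.$$

Thus $z_q=O(e^{-q})$, while $c_q\ge c_0e^{-q}$. Using $e^y\ge y^4/24$, we obtain

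$$e^{-q-2}\,U_q\exp(c_q/U_q)\ge\frac{e^{-q-2}c_q}{24\,z_q^3}\longrightarrow\infty. \tag{12}$$

Choose $q>p$ so that $U_q\le c_q$ and the left-hand side of (12) exceeds $M$. Define

$$g(s)=\sigma c_q\,\beta(s+q-\alpha)-\sigma\sum_{k=p}^{q-1}c_k\,\beta(s+k-\alpha).$$

The supports of these terms have disjoint interiors, and the term with index $k$ is supported in $[-k-\frac12,\,1-k]$. So $g$ satisfies (10) and is supported in $[-q-\frac12,\,1-p]$.

Suppose that $\gamma=g$ on this interval. Take a sequence of type $(\sigma,\alpha)$ that visits $I_p,\dots,I_{q+1}$, and let $v_k$ be its ratio in $I_k$. If $|x_1|>M$ at the visit to $I_p$, we are done. Otherwise $v_p\le U_p$.

For $p\le k<q$, we have $\sigma\gamma'=-c_k$ on $I_k$, and $v\mapsto ve^{-c_k/v}$ is increasing. So (11) gives $v_q\le U_q$. On $I_q$ we have $\sigma\gamma'=c_q$, and $v\mapsto ve^{c_q/v}$ is decreasing on $(0,c_q]$. At the visit to $I_{q+1}$, therefore,

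$$|x_1|\ge e^{-q-2}v_{q+1}\ge e^{-q-2}U_q\exp(c_q/U_q)>M.$$

Now carry out this construction for the four types in turn, taking each new $p$ equal to the previous $q+2$. The four functions $g$ have disjoint supports. Let $\gamma_0$ be their sum, and put $\rho'=e^{-q-1}$ with the last $q$. A sequence as in the statement visits all the intervals $I_p,\dots,I_{q+1}$ belonging to its type. □

**Theorem 3** (Divergence theorem). *Let $x^*\in\mathbb R^n$ have at least two zero components, let $\omega$ be a concave modulus that is not a Dini modulus, and let $\varepsilon>0$. There are everywhere semismooth functions $F,G:\mathbb R^n\to\mathbb R^n$ that satisfy A($\omega$), vanish only at $x^*$, and differ from $x-x^*$ by $\varepsilon$-Lipschitz functions. Method (2) is well defined for both at every admissible point, and the following hold.*

*(a) The function $F$ is $C^1$, with $\|JF(x)-JF(y)\|\le\omega(\|x-y\|)$. Newton's method reaches $x^*$ from every point in at most two steps, but every trajectory of (2) is unbounded.*

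*(b) For $G$, the generalized Newton method converges to $x^*$ from every point, but every trajectory of (2) satisfies $\inf_k\|x^{(k)}-x^*\|>0$.*

*Proof.* Replacing $\omega$ by $\min\{\omega,\varepsilon,1/100\}$, we may assume that $\omega\le\min\{\varepsilon,1/100\}$. It is enough to treat $n=2$ and $x^*=0$. In general, we number the coordinates so that $x_1^*=x_2^*=0$ and append the functions $x_i-x_i^*$ for $i\ge3$. This does not affect the first two components of either iteration.

*(a)* Put $\rho_1=1$. Given $\rho_j$, apply Lemma 3 with $M=j$ and $\rho=\rho_j$ to obtain $\gamma_j$ and $\rho_j'$, and put $\rho_{j+1}=\rho_j'/2$. Define $F$ by (8) with $\gamma=\sum_j\gamma_j$. By (10), for $t\ne0$,

$$|\varphi'(t)|\le\frac{\omega(|t|)}4,\qquad|\varphi''(t)|\le\frac{\omega(|t|)}{4|t|},\qquad|t\varphi'(t)-\varphi(t)|\le\frac{|t|\,\omega(|t|)}8. \tag{13}$$

So $\varphi$ is $C^1$ and $\varepsilon$-Lipschitz, $\varphi'(0)=0$, and (3) holds everywhere.

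To bound the modulus of continuity of $\varphi'$, let $|\tau|\le|t|$ and $d=|t-\tau|>0$. If $|t|\le2d$, then $|\varphi'(t)-\varphi'(\tau)|\le\omega(2d)/2\le\omega(d)$. Otherwise the segment from $\tau$ to $t$ lies at distance at least $d$ from zero. On it $|\varphi''|\le\omega(d)/(4d)$, and the same bound follows.

The first Newton step gives $x_2=0$, and the second gives $x=0$. Along a trajectory of (2), $x_2^{(k)}=e^{-k}x_2^{(0)}$. By Lemma 3, the trajectory contains a point with $|x_1|>j$ for every $j$ such that $\rho_j\le|x_2^{(0)}|$. Hence it is unbounded.

*(b)* Put $r_1=1$. Given $r_j$, set

$$\varepsilon_j=\omega(r_j)/7,\qquad\rho_j=\varepsilon_jr_j/2.$$

Apply Lemma 3 with $M=r_j$ and $\rho=\rho_j$ to obtain $\gamma_j$ and $\rho_j'$, and put $r_{j+1}=\rho_j'/8$. Let $\varphi$ correspond to this new sum $\gamma=\sum_j\gamma_j$. It again satisfies (13). Define

$$\psi(t)=\sum_j(-1)^j\varepsilon_j\max\{0,\ 3r_j-|t-4r_j|\},\qquad G(x)=\big(x_1+\varphi(x_2),\ x_2+\psi(\|x\|)\big).$$

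The terms of $\psi$ have the disjoint supports $[r_j,7r_j]$. Thus $G(x)-x$ has Lipschitz constant at most $\min\{\varepsilon,1/100\}$, and $G$ vanishes only at the origin. The function $G$ is differentiable at the origin and piecewise $C^1$ elsewhere.

For $x\ne0$, every $V\in\partial_BG(x)$ has the rows $(1,\varphi'(x_2))$ and $(0,1)+\lambda\nu^T$. Here $\lambda$ is a one-sided derivative of $\psi$ at $\|x\|$, and $\nu$ is a signed coordinate vector with $\nu^Tx=\|x\|$. The second component of $Vx-G(x)$ is $\lambda\|x\|-\psi(\|x\|)$. Its absolute value is at most $7\varepsilon_jr_j$ when $r_j\le\|x\|\le7r_j$, and it vanishes outside these ranges. Together with (13), this gives

$$\|V-I\|\le\omega(\|x\|),\qquad\|Vx-G(x)\|\le\omega(\|x\|)\,\|x\|.$$

So $\partial_BG(0)=\{I\}$, A($\omega$) holds, and $G$ is semismooth everywhere. Moreover,

$$\|R\|\le\|x\|/99,\qquad\|x^+\|\ge\|x\|/3. \tag{14}$$

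The first inequality proves global convergence of the generalized Newton method. The second follows from the first by applying (4) to the largest component.

Given a trajectory of (2), choose $j$ such that $r_j<\|x^{(0)}\|$ and $\sigma=(-1)^j$ is the sign of $x_2^{(0)}$. We claim that $\|x^{(k)}\|\ge\rho_j'$ for all $k$.

Suppose not, and let $l$ be the first index with $\|x^{(l)}\|<\rho_j'$. Let $k<l$ be the last index at which either $\|x^{(k)}\|>r_j$, or $\|x^{(k)}\|=r_j$ and the chosen matrix has $\lambda\ne0$. Such an index exists, because $0$ qualifies. All the points $x^{(k+1)},\dots,x^{(l)}$ then have norm at most $r_j$.

By (14), $r_j\le\|x^{(k)}\|\le3r_j$, so $\lambda=\sigma\varepsilon_j$ at step $k$. The second row of $VR=Vx-G(x)$ at this step reads

$$R_2+\sigma\varepsilon_j\nu^TR=\sigma\varepsilon_jr_j.$$

Hence $\sigma R_2\ge\varepsilon_j(r_j-\|R\|)\ge\rho_j$. By (4) and the inequality $e^{y-1}\ge y$,

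$$|x_2^{(k+1)}|\ge\sigma R_2\ge\rho_j.$$

At the indices $k+1,\dots,l-1$, the norm lies in $[\rho_j',r_j]$, and both $\psi$ and $\lambda$ vanish. These steps therefore obey (9). So $x^{(k+1)},\dots,x^{(l)}$ is a sequence as in Lemma 3, but it has $|x_1|\le r_j$ throughout. This contradiction proves the claim. □

Theorem 1 omits thin neighborhoods of the hyperplanes $x_i=0$, $i\in Z$. We finally determine when starting points in them are harmless.

**Theorem 4** (Stability theorem). *Let $O=\{x:\sigma_ix_i>0\text{ for all }i\}$, with $\sigma_i=\pm1$, be an orthant whose closure contains the solution $x^*$. Suppose that near $x^*$ the function $F$ coincides on $O$ with a $C^2$ function $H$, and that $JH(x^*)$ is nonsingular. Put $R(x)=x-x^*-JH(x)^{-1}H(x)$, and consider the condition*

$$\sigma_iR_i(x)\le0\quad\text{for all } i\in Z\text{ and all } x\in\overline O\text{ near } x^*\text{ with } x_i=0. \tag{15}$$

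*If (15) holds, then $\|x^+-x^*\|\le\frac12\|x-x^*\|$ for all $x\in O$ near $x^*$. If it fails, then the map $x\mapsto x^+$ is unbounded on $O\cap N(x^*,r)$ for every small $r>0$.*

*Proof.* The function $R$ is $C^1$ and $JR(x^*)=0$, so $\|JR\|\le1/4$ on a small ball. Assume (15), and let $i\in Z$. Comparing $x$ with its projection onto the hyperplane $x_i=0$ gives $\sigma_iR_i(x)\le|x_i|/4$. By (4), $|x_i^+|\le e^{-3/4}|x_i|\le|x_i|/2$. Lemma 2, applied to $H$, handles the other components.

If (15) fails, there are $i\in Z$ and points $y\in\overline O$ arbitrarily near $x^*$ with $y_i=0$ and $\sigma_iR_i(y)>0$. By (4), $|x_i^+|\to\infty$ as $x\to y$ within $O$. □

**Corollary 1.** *Let $F$ be $C^2$ near the solution $x^*$, with $JF(x^*)$ nonsingular. Condition (15) holds in all orthants adjacent to $x^*$ if and only if, for each $i\in Z$, there is a vector $c\ne0$ such that $c^TF$ vanishes near $x^*$ on the hyperplane $x_i=0$.*

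*Proof.* Both signs $\sigma_i$ occur, so the condition says that the Newton step satisfies $h_i(x)=0$ on this hyperplane. If $c^TF=0$ there, then $c^TJF(x)$ is a nonzero multiple of the $i$th coordinate row vector. The identity $c^TJF(x)h=-c^TF(x)=0$ then gives $h_i=0$.

Conversely, if $h_i=0$ on the hyperplane, it is locally invariant under the flow $\dot x=h(x)$. This flow is $x(\tau)=\Psi(e^{-\tau}F(x))$, where $\Psi$ is the local inverse of $F$. So $\Psi_i(e^{-\tau}F(x))=0$ for all $\tau\ge0$ whenever $x_i=0$. Multiplying by $e^\tau$ and letting $\tau\to\infty$ gives $c^TF(x)=0$ with $c=\nabla\Psi_i(0)$. □

*Remark 3.* Take $F(x)=(x_1-q(x_2,\dots,x_n),x_2,\dots,x_n)$ with a quadratic form $q$. Then $R=(-q,0,\dots,0)$, so (15) holds at the origin in the positive orthant exactly when $q$ is copositive. Testing copositivity is co-NP-complete.[13] Deciding between the two cases of Theorem 4 is therefore co-NP-hard even for quadratic equations.

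## 4 | EXAMPLE AND CONCLUSIONS

The second test function of Śmietański[2] is

$$F(x)=\big(|x_1|+(x_2-1)^2-1,\ \ (x_1-1)^2+|x_2|-1\big).$$

It is strongly semismooth and BD-regular at the solution $x^*=0$. By Theorem 1, all but a fraction $O(r)$ of the points in $N(0,r)$ give convergence with ratio $1/e$. In the quadrant with signs $\sigma_1,\sigma_2$,

$$R_1=\frac{\sigma_2x_2^2+2(1-x_2)x_1^2}\Delta,\qquad R_2=\frac{\sigma_1x_1^2+2(1-x_1)x_2^2}\Delta,$$

where $\Delta=\sigma_1\sigma_2-4(1-x_1)(1-x_2)$. Near the origin $\Delta<0$. So (15) holds in the first and third quadrants, and it fails in the other two. The instability leads to a false limit.

**Proposition 1.** *There is $b_0>0$ such that the trajectory from $(a,-b)$ converges to $(5/2,0)$ whenever $0<b\le b_0$ and $0<a\le b^3$. The same is true whenever $a\ge2$ and $0<b\le1/2$. At the limit, $F=(5/2,5/4)\neq0$.*

*Proof.* For $x=(a,-b)$ with $a,b>0$, we have $\Delta=4(a-1)(1+b)-1$ and

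$$R_1=\frac{2(1+b)a^2-b^2}\Delta,\qquad R_2=\frac{a^2-2(a-1)b^2}\Delta,$$

$$a^+=ae^{R_1/a-1},\qquad b^+=be^{-R_2/b-1}.$$

On $D=\{a\ge2,\ 0<b\le1/2\}$, we have $\Delta>0$, $R_2>0$ and

$$(R_1-2)\Delta=2(1+b)(a-2)^2+2-b^2>0.$$

So $b^+\le b/e$ and $a^+\ge R_1>2$. Thus $D$ is invariant, and $b$ tends to zero along trajectories in $D$.

On $D$ we also have

$$a^+\le T(a):=a\exp\Big\{\frac{2a}{4a-5}-1\Big\},$$

with equality in the limit $b\to0$. For $a\ge2$, the function $T$ satisfies $T(a)\ge2a^2/(4a-5)\ge5/2$. Also $T(5/2)=5/2$, and $T(a)<a$ for $a>5/2$. Hence the values of $a$ along a trajectory are bounded. Their cluster points form a compact set $\Lambda$ with $T(\Lambda)=\Lambda$, so $\Lambda\subset[5/2,\infty)$. Writing $\max\Lambda=T(a)$ with $a\in\Lambda$ forces $a=5/2$. Therefore $\Lambda=\{5/2\}$.

Finally, let $a\le b^3$ with $b$ small. Then $R_1\ge b^2/6$ and $R_2=O(b^2)$. So $b^+\le b$ and

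$$a^+\ge a\exp\Big\{\frac{b^2}{6a}-1\Big\}\ge b^3\exp\Big\{\frac1{6b}-1\Big\}\ge2.$$

The trajectory thus enters $D$ in one step. □

Proposition 1 covers the starting point $(2,-0.5)$, which is marked "looped" in Table 2 of Śmietański.[2] In exact arithmetic its trajectory converges to $(5/2,0)$, and a stopping test based on the step length would accept this point.

In summary, at a BD-regular solution of a semismooth equation, one zero component makes the typical convergence of (2) linear. With two or more zero components, Dini's condition is the exact threshold among concave moduli. When it holds, every equation has a basin of density one at the solution. When it fails, some equations have an empty basin. By Theorem 2, this total failure cannot occur for definable equations, although the instability of Theorem 4 does occur for them. We do not know whether the conclusion of Theorem 3(b) can hold for a continuously differentiable function.

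## REFERENCES

1. Chen J, Li W. On new exponential quadratically convergent iterative formulae. Appl Math Comput. 2006;180:242–246.
2. Śmietański MJ. On a new exponential iterative method for solving nonsmooth equations. Numer Linear Algebra Appl. 2019;26:e2255.
3. [Article on an inexact version of the exponential iterative method.] Algorithms. 2023;16(1):27. doi:10.3390/a16010027.
4. Qi L. Convergence analysis of some algorithms for solving nonsmooth equations. Math Oper Res. 1993;18:227–244.
5. Qi L, Sun J. A nonsmooth version of Newton's method. Math Program. 1993;58:353–367.
6. McNeece C, Raynaud X, Nilsen H, Hesse M. Robust chemical solver for fully-implicit simulations. 2018. arXiv:1806.03010.
7. Burachik RS, Caldwell BI, Kaya CY. A generalized multivariable Newton method. 2021. arXiv:2103.14774.
8. Griewank A. Starlike domains of convergence for Newton's method at singularities. Numer Math. 1980;35:95–111.
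9. El-Bakry AS, Tapia RA, Zhang Y. A study of indicators for identifying zero variables in interior-point methods. SIAM Rev. 1994;36:45–72.
10. van den Dries L. Tame topology and o-minimal structures. Cambridge, UK: Cambridge University Press; 1998.
11. Bolte J, Daniilidis A, Lewis A. Tame functions are semismooth. Math Program. 2009;117:5–19.
12. Kurdyka K. On gradients of functions definable in o-minimal structures. Ann Inst Fourier. 1998;48:769–783.
13. Murty KG, Kabadi SN. Some NP-complete problems in quadratic and nonlinear programming. Math Program. 1987;39:117–129.
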